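# The Bit Cost of Correlated Noise: Optimal Private Continual Counting in Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training with correlated noise raises a memory question: how much must be remembered between steps in order to release $n$ running sums with optimal error? Known generators whose error is within an additive constant of the optimum store $O(\log^2 n)$ real numbers per coordinate, and Dvijotham et al. (2024) asked whether this can be improved. We determine the memory in bits, without requiring the generator to be linear. For $m$-dimensional streams, $O(m\log n)$ bits suffice to attain the error of the best Gaussian matrix mechanism up to any inverse polynomial in $n$. This is a constant number of machine words per coordinate. The bound follows from a general sampling theorem for Gaussian vectors whose covariance is a fractional inverse power of a tridiagonal matrix. We then prove a matching lower bound for every data-independent noise distribution, Gaussian or not. If the noise makes real-valued running sums private with error at most $n^{1/2-\gamma}$, then at some time its past and future share $\Omega(m\log n)$ bits of information. Memoryless noise has error of order $\sqrt n$. Hence the memory needed for any polynomial improvement over memoryless noise is, up to a constant factor, already enough to reach the Gaussian optimum.

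## 1 Introduction

Correlated noise is the standard way to release running sums under differential privacy. Independent noise on each of $n$ sums gives error of order $\sqrt n$, while the best Gaussian noise gives error of order $\log n$. The optimal noise is correlated on every time scale. In private learning the sums are sums of gradients, so whatever the noise generator remembers is multiplied by the number of model parameters.

This cost has usually been measured in *buffers*, meaning real registers that are updated linearly. Dvijotham et al. (2024) come within an additive constant of the optimal error with $O(\log^2n)$ buffers, and they leave open whether less space suffices for that accuracy. Privacy and accuracy depend only on the law of the noise, however, and neither requires linear updates. We therefore ask the question without that restriction.

> *How many bits must a noise generator carry from one step to the next in order to attain the optimal error?*

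**Our results.** We obtain three results. First, let $L$ be a positive definite tridiagonal $n\times n$ matrix with condition number $\kappa$, and let $0<\alpha<1$. Then $N(0,L^{-\alpha})$ can be generated one coordinate at a time, up to total variation distance $\tau$, with $O(\log(n\kappa/\tau))$ bits of memory (Thm. 1). Second, covariances of this form, rescaled diagonally, attain the optimal maximum error and the optimal mean squared error up to any inverse polynomial. Optimal Gaussian noise therefore needs only $O(\log n)$ bits per coordinate (Prop. 2 and Corollary 3). Third, $\Omega(\log n)$ bits per coordinate are necessary for any additive noise with error $n^{1/2-\gamma}$, even when the coordinates share their memory (Thm. 4). The memory is thus $\Theta(m\log n)$ bits over the whole range of errors between these two levels (Corollary 5).

### 1.1 Related works

**Continual counting and matrix mechanisms.** The binary tree mechanism of Dwork et al. (2010) and Chan et al. (2011) has logarithmic error, and Kairouz et al. (2021) applied it to private training. Matrix mechanisms improve the constant by optimizing the noise covariance (Li et al., 2015; Denisov et al., 2022). The optimal error is $\pi^{-1}\log n+O(1)$ (Mathias, 1993; Henzinger et al., 2023). We use the dual description of the optimizer, as in Denisov et al. (2022), and we do not need its value.

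**Space-efficient noise.** Dvijotham et al. (2024) obtain their $O(\log^2n)$ buffers by rational approximation. They also obtain $\widetilde O(\log n)$ buffers under the weaker guarantee of a $1+o(1)$ multiplicative loss. Andersson and Pagh (2025) give a sublinear-space construction by binning, and Pagh and Sejer (2026) reduce the sampling time at a constant-factor loss in error. These generators store real numbers. Ours stores a discrete state, whose total length is comparable to that of one number of $O(\log n)$-bit precision.

**Simulation of continuous distributions.** The information needed to generate two dependent variables separately is the subject of common information (Wyner, 1975; Kumar et al., 2014). Li and El Gamal (2017, 2018) simulate continuous laws exactly from finite messages by dyadic decomposition, and Lem. 6 is a variant of their scheme. Our problem involves all $n-1$ cuts of a sequence at once, so the message at each cut must be computable from the message at the previous one.

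**Fractional kernels and multilevel bases.** We write a fractional power as a positive mixture of resolvents (Balakrishnan, 1960) and group the mixture into dyadic scales. Positive mixtures over geometric scales are used for power laws by Beylkin and Monzón (2005), and by Song (2026) to show that fractional predictive memory has square-logarithmic linear state dimension. Our expansion uses hierarchical and multilevel hat functions (Yserentant, 1986; Bramble et al., 1990). It passes rounding errors on to later coefficients, as in sigma-delta quantization (Daubechies and DeVore, 2003).

## 2 Noise Generation as a Memory Problem

### 2.1 Mechanisms and error

A stream is a matrix $x\in\mathbb R^{n\times m}$ whose rows arrive in order. Two streams are neighbors if they differ in one row, by a vector of Euclidean norm at most one. Let $A$ be an invertible lower-triangular workload. For running sums, $A$ is the lower-triangular all-ones matrix. An *additive mechanism* releases $Ax+Z$, where the law of $Z$ does not depend on $x$. It is $(\varepsilon,\delta)$-private if $\Pr(Ax+Z\in T)\le e^\varepsilon\Pr(Ax'+Z\in T)+\delta$ for all neighbors $x,x'$ and all measurable $T$.

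For a positive definite $\Sigma$, put $\operatorname{sens}(\Sigma)^2=\max_j(A^\top\Sigma^{-1}A)_{jj}$ and
$$
\operatorname{Err}_\infty(\Sigma)=\operatorname{sens}(\Sigma)\max_t\Sigma_{tt}^{1/2},
\qquad
\operatorname{Err}_2(\Sigma)=\operatorname{sens}(\Sigma)\,(\operatorname{tr}\Sigma/n)^{1/2}.
$$
Write $\operatorname{Opt}_\infty$ and $\operatorname{Opt}_2$ for the infima over $\Sigma$. The first is the factorization norm $\gamma_2(A)$.

Let $\zeta(\varepsilon,\delta)$ be the least standard deviation that makes the Gaussian mechanism with unit sensitivity $(\varepsilon,\delta)$-private. Independent columns with law $N(0,\zeta^2\operatorname{sens}(\Sigma)^2\Sigma)$ then give an $(\varepsilon,\delta)$-private mechanism. Its largest root mean squared error in any entry is $\zeta\operatorname{Err}_\infty(\Sigma)$.

### 2.2 Generators and memory

An *$s$-bit generator* has a fixed initial state $S_0$ and states $S_1,\dots,S_n$, each taking at most $2^s$ values. At step $t$ it draws $(Z_t,S_t)$ with fresh randomness, from a law that depends only on $t$ and $S_{t-1}$. It cannot reread earlier outputs or earlier randomness. We charge only for what is carried between steps, and the transition rules are public. Table 1 compares the resulting bounds with the buffer constructions. Logarithms are natural.

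| Error for running sums | Memory per coordinate | Source |
|---|---|---|
| $(1+o(1))\operatorname{Opt}_\infty$ | $\widetilde O(\log n)$ real numbers | Dvijotham et al. (2024) |
| $\operatorname{Opt}_\infty+O(1)$ | $O(\log^2n)$ real numbers | Dvijotham et al. (2024) |
| $\operatorname{Opt}_\infty+n^{-k}$, any fixed $k$ | $O(\log n)$ bits | Corollary 3 |
| at most $n^{1/2-\gamma}$, any additive noise | $\Omega(\log n)$ bits | Thm. 4 |

*Table 1: Memory bounds. The privacy factor $\zeta$ is suppressed.*

## 3 Logarithmic Memory for Fractional Gaussian Noise

A fractional inverse power of a tridiagonal matrix is a mixture of Gauss–Markov covariances over $O(\log\kappa)$ dyadic scales. A number of moderate size can be stored in $O(1)$ expected bits, provided that it is read only once and is returned with Gaussian noise added. We combine these two facts by making the storage noise part of the covariance that is to be generated.

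**Theorem 1 (Streaming fractional powers).** *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. Let $L$ be a positive definite tridiagonal $n\times n$ matrix with condition number $\kappa$, let $m\ge1$, and let $0<\tau<1/2$. Let $Z^\star\in\mathbb R^{n\times m}$ have independent $N(0,L^{-\alpha})$ columns. There is a generator with at most*
$$
C_\alpha\{m\log(2\kappa)+\log(n/\tau)\}
$$
*bits whose output $Z$ can be coupled with $Z^\star$ so that $\Pr(Z\ne Z^\star)\le\tau$ and $Z_t\in\{Z_t^\star,0\}$ for every $t$.*

No stationarity or regularity of the entries of $L$ is assumed. The construction is exact until its state overflows, and $\tau$ bounds only the probability of overflow.

The proof expands the noise in hat functions on nested grids adapted to $L$. At any time at most two hats per scale are active. The generator keeps the integer part of each active coefficient and sends the fractional part to the next finer scale through noisy storage. Strong correlations between coefficients are local, and they cost $O(1)$ bits per scale. Each weak correlation is carried by a message that is usually empty, and these messages together also cost $O(1)$ bits per scale. Apps. A–C give the proof.

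## 4 Optimal Error in Logarithmic Memory

### 4.1 The form of the optimal covariance

**Proposition 2 (Optimal noise is fractional).** *Suppose that $A^{-1}$ is bidiagonal. For $\bullet\in\{2,\infty\}$ and $0<\nu<1$, there are a positive diagonal matrix $D$ and a positive definite tridiagonal matrix $L$ such that*
$$
\operatorname{Err}_\bullet(DL^{-1/2}D)\le(1+\nu)\operatorname{Opt}_\bullet,
\qquad
\operatorname{cond}(L)\le\{2n\operatorname{cond}(A)/\nu\}^2 .
$$

The condition number is controlled by keeping the dual weights away from zero. The proof is in App. D.

### 4.2 Consequences for private sums

**Corollary 3 (Optimal noise with logarithmic state).** *In the setting of Prop. 2, a covariance with error at most $(1+\nu)\operatorname{Opt}_\bullet$ can be sampled in $m$ independent coordinates, within total variation distance $\tau$, using*
$$
O\!\left(m\log\frac{2n\operatorname{cond}(A)}{\nu}+\log\frac n\tau\right)
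$$
*bits. After calibration to $(\varepsilon,\delta)$, the resulting mechanism is $(\varepsilon,\delta+(1+e^\varepsilon)\tau)$-private. No entry has larger mean squared error than it has under the exact Gaussian noise.*

For running sums, $\operatorname{cond}(A)\le2n$. Inverse-polynomial $\nu$ and $\tau$ therefore cost $O(m\log n)$ bits, which answers the question of Dvijotham et al. (2024) about error $\operatorname{Opt}_\infty+O(1)$. On a stream of bits, the whole private counter has a state of $O(\log n)$ bits, the same order as an exact nonprivate counter. The corollary also covers gradient descent with a learning-rate schedule and weight decay, because those workloads have bidiagonal inverses.

## 5 Information Barriers for Private Noise

### 5.1 Privacy and accuracy force dependence

In private training the running sum must be stored in any case, so the relevant cost is the additional memory for the noise. The next theorem bounds that cost from below.

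**Theorem 4 (Past–future information of private noise).** *Fix $\varepsilon>0$ and $0<\gamma<1/2$. There are $c_\gamma>0$ and $n_0=n_0(\gamma,\varepsilon)$ such that the following holds for all $n\ge n_0$ and $m\ge1$. If an additive mechanism for running sums is $(\varepsilon,\gamma)$-private and satisfies $\mathbb EZ_{t,i}^2\le n^{1-2\gamma}$ for all $t,i$, then*
$$
\max_t I(Z_{\le t};Z_{>t})\ge c_\gamma\,m\log n .
$$

The theorem applies to every $\delta\le\gamma$, including pure privacy. The threshold $\sqrt n$ cannot be raised, since independent Gaussian noise attains error $\zeta\sqrt n$ with no memory.

The proof tracks the uncertainty in the level of a block of noise, given the differences inside the block. Privacy bounds this uncertainty from below at every block length. Merging $K$ nearly independent blocks reduces it by about $\frac12\log K$. Dependence between blocks must offset this reduction on a constant fraction of the scales, and the dependence telescopes to the information across a single cut. App. E gives the details.

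### 5.2 The memory law

Let $s^\star(n,m,R)$ be the least number of bits of a generator whose additive mechanism for running sums is $(\varepsilon,\delta)$-private and has root mean squared error at most $R$ in every entry.

**Corollary 5 (Sharp bit complexity).** *Fix $\varepsilon>0$ and $0<\delta\le\gamma<1/2$. For all sufficiently large $n$,*
$$
s^\star(n,m,R)=\Theta(m\log n)
$$
*uniformly over $m\ge1$ and $(1+1/n)\,\zeta(\varepsilon,\delta)\operatorname{Opt}_\infty\le R\le n^{1/2-\gamma}$.*

## 6 Discussion and Limitations

The upper bound concerns the state carried between steps. Within a step the generator uses exact real arithmetic, continuous random variables, and public coefficients computed from $L$. We have not optimized the running time or the constants, and we claim no practical advantage over a few linear buffers at present training horizons. The generator samples the noise directly, and it does not multiply a supplied seed vector by a matrix.

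The accuracy benchmark is the best Gaussian matrix mechanism. The lower bound covers all additive noise, but it uses real-valued inputs and information-theoretic privacy. It does not apply to data-dependent noise, or to computationally private mechanisms that regenerate noise from a pseudorandom seed. The leading constant in Corollary 5 remains open.

## References

- J. D. Andersson and R. Pagh. Streaming private continual counting via binning. *SaTML*, 2025. arXiv:2412.07093.
- A. V. Balakrishnan. Fractional powers of closed operators and the semigroups generated by them. *Pacific J. Math.*, 1960.
- B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.
- G. Beylkin and L. Monzón. On approximation of functions by exponential sums. *Appl. Comput. Harmon. Anal.*, 2005.
- J. Bramble, J. Pasciak, and J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.
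- T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data. *Ann. of Math.*, 2003.
- S. Denisov, H. B. McMahan, K. Rush, A. Smith, and A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*, 2022.
- K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, and A. Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. *FOCS*, 2024. arXiv:2404.16706.
- C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- M. Henzinger, J. Upadhyay, and S. Upadhyay. Almost tight error bounds on differentially private continual counting. *SODA*, 2023.
- P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu. Practical and private (deep) learning without sampling or shuffling. *ICML*, 2021.
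- G. R. Kumar, C. T. Li, and A. El Gamal. Exact common information. *ISIT*, 2014.
- C. Li, G. Miklau, M. Hay, A. McGregor, and V. Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. *VLDB J.*, 2015.
- C. T. Li and A. El Gamal. Distributed simulation of continuous random variables. *IEEE Trans. Inf. Theory*, 2017.
- C. T. Li and A. El Gamal. A universal coding scheme for remote generation of continuous random variables. *IEEE Trans. Inf. Theory*, 2018.
- R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 1993.
- R. Pagh and S. Sejer. A fast Gaussian mechanism under continual observation, with applications. arXiv:2606.11760, 2026.
- Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
- A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
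- H. Yserentant. On the multi-level splitting of finite element spaces. *Numer. Math.*, 1986.

## A Noisy Registers

In Apps. A–C, the letters $c$ and $C$ denote positive constants that depend at most on $\alpha$.

**Lemma 6 (Exact noisy storage).** *There are a countable set $\mathcal S$, a function $\operatorname{len}:\mathcal S\to[0,\infty)$ with $\sum_se^{-\operatorname{len}(s)}\le1$, and a constant $\theta_0>0$ with the following property. For each $b\in(0,1]$ there are a randomized encoder from $y\in\mathbb R$ to $s\in\mathcal S\cup\{\varnothing\}$ and a randomized decoder of $s$ such that:*

1. *the decoded value has law exactly $N(y,1)$;*
2. *$\Pr(s\ne\varnothing)\le b$ whenever $|y|\le b$;*
3. *$\mathbb E[e^{\theta_0\operatorname{len}(s)};s\ne\varnothing]\le C(1+|y|)$.*

*Proof.* Let $\phi$ be the standard normal density and put $q_0(z)=\phi(|z|+b)$. Then $\int q_0\ge1-b$, and $q_0\le\phi(\cdot-y)$ when $|y|\le b$. In that case, send $\varnothing$ with probability $\int q_0$ and put $q=\phi(\cdot-y)-q_0$. When $|y|>b$, never send $\varnothing$ and put $q=\phi(\cdot-y)$. On receiving $\varnothing$, the decoder samples from the density proportional to $q_0$.

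If $\varnothing$ is not sent, draw $(z,h)$ uniformly from the region $\{0\le h<q(z)\}$. Up to a null set, this region is the disjoint union of the maximal half-open dyadic squares that it contains. Send the horizontal side $s=[i2^{-k},(i+1)2^{-k})$ of the square containing $(z,h)$. The decoder samples uniformly from $s$. Summing over squares shows that this branch contributes the density $q$, which proves claims 1 and 2.

Set $\operatorname{len}(s)=C_1+k+2\log(1+|i|)$ for $k\ge0$ and $i\in\mathbb Z$, with $C_1$ large enough that $\sum_se^{-\operatorname{len}(s)}\le1$. Then $\operatorname{len}(s)\le C\{1+k+\log(1+|z|)\}$. The function $q$ is $1$-Lipschitz, so $k>k'$ implies $q(z)-h\le2^{1-k'}$. Hence
$$
\Pr(s\ne\varnothing,\ k>k')\le\int\min\{2^{1-k'},\phi(z-y)\}\,dz\le C2^{-k'/2}.
$$
On this branch $z$ has subdensity at most $\phi(\cdot-y)$. Claim 3 follows from Cauchy–Schwarz when $\theta_0$ is small. ∎

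We call the stored message a *register*, and we take $b=1$ unless stated otherwise. By rescaling its input and output, a register can add noise of any prescribed variance. Every register below is decoded once and has no other use. The joint law of all register inputs and outputs is therefore the same as if each register added independent Gaussian noise.

## B Multiscale Geometry of a Tridiagonal Matrix

### B.1 Scales and grids

Rescale $L$ so that $\kappa^{-1}\mathrm{Id}\preceq L\preceq\mathrm{Id}$. Conjugation by a diagonal sign matrix makes the off-diagonal entries nonpositive. A zero entry next to the diagonal splits $L$ into blocks, which can be generated one after another. We may therefore assume that all entries next to the diagonal are negative. We call the elements of $\{1,\dots,n\}$ *sites*.

Put $t_j=2^{1-j}$, and let $J\ge1$ be the least index with $t_J^2\le1/\kappa$, so that $J\le C\log(2\kappa)$. Define $L_j=L+t_j^2\mathrm{Id}$ for $0\le j<J$, and $L_J=L$. Then
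$$
L_j\succeq t_j^2\mathrm{Id},\qquad L_{j+1}\preceq L_j\preceq5L_{j+1}.\tag{1}
$$
Write
$$
G_j=L_j^{-1},\qquad \sigma_j(x)^2=G_j(x,x),\qquad d_j(x,y)=-\log\frac{G_j(x,y)}{\sigma_j(x)\sigma_j(y)} .
$$

The law $N(0,G_j)$ is Markov, so $d_j$ is additive along the line. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, and that inverse decreases entrywise when a positive multiple of the identity is added. Apply this with row and column $y$ removed. It shows that $G_j(x,y)/G_j(y,y)$ is nondecreasing in $j$, and hence that $d_j\ge d_{j+1}$.

Let $\Gamma_J$ be a maximal set of sites with pairwise $d_J$-distances at least $1/10$. For $j<J$, extend $\Gamma_{j+1}$ to a maximal set $\Gamma_j$ with the same property for $d_j$. The spectrum of $G_0$ lies in $[1/5,1/4]$, so its correlations are at most $1/8$. Thus $\Gamma_0$ contains every site.

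Assign each site to a $d_j$-nearest point of $\Gamma_j$. This partitions the sites into intervals, which we call *$j$-segments*. Each contains one point of $\Gamma_j$, and each of its sites is within distance $1/10$ of that point. Number the segments from left to right, and let $k_j(x)$ be the number of the segment containing $x$. Then
$$
d_j(x,y)\ge|k_j(x)-k_j(y)|/10-1/5.\tag{2}
$$

A *$j$-cell* is a maximal interval of sites outside $\Gamma_j$. It meets at most two $j$-segments. Let $I_jf$ be the vector that equals $f$ on $\Gamma_j$ and satisfies $LI_jf=0$ off $\Gamma_j$. A subscript $U$ on a matrix denotes its principal submatrix on $U$.

**Lemma 7 (Grid estimates).**

1. *If a set $E$ of sites has $d_j$-diameter at most $D$, then $t_j^2\sum_{x\in E}\sigma_j(x)^2\le e^D$.*
2. *On every $j$-cell $U$, we have $L_U\succeq t_j^2\mathrm{Id}$ and $(L_j)_U\preceq2L_U$.*
3. *$\langle I_jf,L_jI_jf\rangle\asymp\sum_{x\in\Gamma_j}f(x)^2/\sigma_j(x)^2$.*
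4. *For $i\le j$, every $j$-segment contains at most $C2^{j-i}$ points of $\Gamma_i$.*

*Proof.* (1) For $v=\sigma_j\mathbf 1_E$, we have $e^{-D}\|v\|^4\le\langle v,G_jv\rangle\le t_j^{-2}\|v\|^2$.

(2) For $j=J$ this follows from (1) of the displayed inequalities, since $L_J=L$. For $j<J$, the matrix $((L_j)_U)^{-1}$ is the conditional covariance of $N(0,G_j)$ on $U$, given its values on $\Gamma_j$. Conditioning only on the nearest grid point bounds its diagonal entry at $x$ by $(1-e^{-1/5})\sigma_j(x)^2\le\sigma_j(x)^2/5$. By part 1, its trace is at most $\frac25e^{1/5}t_j^{-2}<\frac12t_j^{-2}$. Hence $L_U+t_j^2\mathrm{Id}\succeq2t_j^2\mathrm{Id}$, which gives both claims.

(3) On $\Gamma_j$, the correlation matrix of $G_j$ is that of a Markov chain whose successive correlations are at most $e^{-1/10}$. This matrix and its tridiagonal inverse have bounded row sums, so its eigenvalues lie in $[c,C]$. Let $f^\ast$ be the extension of $f|_{\Gamma_j}$ with least $L_j$-energy. That energy is the quadratic form of $((G_j)_{\Gamma_j})^{-1}$, and so it is comparable to $\sum_{\Gamma_j}f^2/\sigma_j^2$. This proves the lower bound.

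The difference $u=f^\ast-I_jf$ is the $L$-orthogonal projection of $f^\ast$ onto the vectors vanishing on $\Gamma_j$. Part 2 gives $\langle u,L_ju\rangle\le2\langle u,Lu\rangle\le2\langle f^\ast,L_jf^\ast\rangle$, which proves the upper bound.

(4) Choose real numbers $\psi(x)$ with $|\psi(x)-\psi(y)|=d_j(x,y)$. Let $X\sim N(0,G_i)$, $V_x=X_x/\sigma_j(x)$, and $v_x=\operatorname{Var}V_x$. For distinct $x,y\in\Gamma_i$, separation and $G_i\preceq G_j$ give
$$
(1-e^{-1/5})v_x\le\operatorname{Var}(V_x\mid V_y)\le\operatorname{Var}(V_x-V_y)\le2|\psi(x)-\psi(y)|.\tag{3}
$$

To bound $v_x$ from below, use $1/v_x=\min\{\langle f,L_if\rangle:f(x)=\sigma_j(x)\}$. Put $\ell=2^{i-j}=t_j/t_i$. Let $\chi$ be the tent function of height one and half-width $\ell$ centered at $\psi(x)$, and take $f=\sigma_j\cdot(\chi\circ\psi)$. The energy $\langle f,L_jf\rangle$ is at most the squared norm of $\chi$ in the reproducing kernel space of $e^{-|s-s'|}$. That squared norm is $\frac12\int(\chi'^2+\chi^2)\le2/\ell$. Since $L_i\preceq L_j+t_i^2\mathrm{Id}$,
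$$
\frac1{v_x}\le\frac2\ell+\frac{t_j^2}{\ell^2}\sum_{y:\,d_j(x,y)<\ell}\sigma_j(y)^2 .\tag{4}
$$

Cover the $\psi$-image of the segment by at most $1/\ell$ consecutive intervals of length $\ell$. By (3) and (4), each contains at most $C(1+M/\ell)$ points of $\psi(\Gamma_i)$, where $M$ is the sum of $t_j^2\sigma_j(y)^2$ over the sites with $\psi(y)$ in the tripled interval. The values of $M$ sum to at most $C$ by part 1. The total count is thus at most $C/\ell$. ∎

### B.2 Hat functions

Put $\beta=1-\alpha$ and $\Lambda=\{(j,x):0\le j\le J,\ x\in\Gamma_j\}$. We call $j$ the *level* of $(j,x)$. With $e_x$ the coordinate vector, define
$$
\varphi_{j,x}=t_j^\beta\sigma_j(x)\,I_je_x .
$$
Its support is the interval formed by $x$ and the adjacent $j$-cells. Each site lies in at most two supports per level. Let $\Phi$ be the matrix whose columns are all the hats, and let $\Phi_j$ be its level-$j$ part.

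A hat of level $j+1$ is fixed by $I_j$. It therefore has an expansion
$$
\varphi_\pi=\sum_\lambda a_{\pi\lambda}\varphi_\lambda\tag{5}
$$
over the level-$j$ indices $\lambda$ whose sites lie in its support. We call these the *children* of $\pi$. Their supports lie inside that of $\varphi_\pi$. Each index has at most two parents, and it has at most $C$ children by Lem. 7(4). Lem. 7(3) and (1) give $|a_{\pi\lambda}|\le C$.

### B.3 The coefficient covariance

Let $T_0=[t_0,\infty)$, $T_j=[t_j,2t_j)$ for $0<j<J$, and $T_J=(0,2t_J)$. Write $H_t=(L+t^2\mathrm{Id})^{-1}$. The resolvent formula for a fractional power gives
$$
L^{-\alpha}=\sum_{j=0}^JK_j,\qquad K_j=\frac{2\sin\pi\alpha}{\pi}\int_{T_j}t^{2\beta-1}H_t\,dt .
$$
On $[t_j,2t_j)$ we have $H_t\succeq G_j/5$, so $K_j\succeq ct_j^{2\beta}G_j$. Lem. 7(3) gives $\Phi_j^\top L_j\Phi_j\preceq Ct_j^{2\beta}\mathrm{Id}$, which is equivalent to $\Phi_j\Phi_j^\top\preceq Ct_j^{2\beta}G_j$. Hence $K_j\succeq c_\star\Phi_j\Phi_j^\top$ for a constant $c_\star>0$.

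Every vector satisfies $f=I_jf+\sum_{i<j}I_i(f-I_{i+1}f)$. This expands $f$ in the hats indexed by
$$
\Lambda_j=\{(j,x):x\in\Gamma_j\}\cup\{(i,x):i<j,\ x\in\Gamma_i\setminus\Gamma_{i+1}\},
$$
with respective coefficients
$$
\frac{f(x)}{t_j^\beta\sigma_j(x)}\qquad\text{and}\qquad\frac{(f-I_{i+1}f)(x)}{t_i^\beta\sigma_i(x)} .\tag{6}
$$
Let $E_j:\mathbb R^n\to\mathbb R^\Lambda$ be this coefficient map, extended by zero outside $\Lambda_j$. Put $B_j=E_jK_jE_j^\top$ and $B=\sum_jB_j$, and let $\Pi_j$ be the coordinate projection onto level $j$. We have $\Phi E_j=\mathrm{Id}$, and $E_j\Phi_j$ is the inclusion of the level-$j$ coordinates. Therefore
$$
\Phi B\Phi^\top=L^{-\alpha},\qquad B_j\succeq c_\star\Pi_j .\tag{7}
$$

Fix $j$. For $\lambda=(i,x)$ and $\mu=(i',y)$ in $\Lambda_j$, put
$$
g=j-i,\qquad g'=j-i',\qquad k=|k_j(x)-k_j(y)|,\qquad u=2^{-\beta(g+g')/2}e^{-k/20}.
$$
Call $\lambda$ and $\mu$ *siblings* if $i=i'<j$ and $x,y$ lie in the same $(i+1)$-cell. Put $r=1$ for siblings and $r=2^{-g-g'}$ otherwise. Each index has at most $C$ siblings, by Lem. 7(4).

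**Lemma 8 (Decay of coefficient correlations).** *For each $j$ there are numbers $p_{\lambda\mu}\ge0$ such that*
$$
|B_j(\lambda,\mu)|\le Cu^2r\sqrt{p_{\lambda\mu}p_{\mu\lambda}} .\tag{8}
$$
*For each $\lambda$, the sum of $p_{\lambda\mu}$ over all $\mu$ with a given level and a given $j$-segment is at most $C$.*

*Proof.* For $j=0$, the Neumann series gives $H_t(x,y)\le Ct^{-2}4^{-|x-y|}$ when $t\ge2$. Also $\sigma_0\asymp1$, $k=|x-y|$, and $\beta<1$. Thus (8) holds with $p\equiv1$.

Now let $j\ge1$. For $t\in T_j$ we have $t\le2t_j$ and $0\le H_t\le G_j$ entrywise. Moreover $\int_{T_j}t^{2\beta-1}dt\le Ct_j^{2\beta}$.

When $g\ge1$, let $U_\lambda$ be the $(i+1)$-cell containing $x$. It lies inside one $j$-cell. Let $h_\lambda=(L_{U_\lambda})^{-1}e_x/\sigma_i(x)$, extended by zero. The coefficient in (6) then equals $t_i^{-\beta}\langle Lh_\lambda,f\rangle$. Lem. 7(2) and (1) give
$$
\langle h_\lambda,Lh_\lambda\rangle\le\frac{2\sigma_{i+1}(x)^2}{\sigma_i(x)^2}\le10,\qquad\|h_\lambda\|\le C/t_i .
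$$

Define
$$
w_\lambda=t_j^2\sum_{z\in U_\lambda}\sigma_j(z)^2,\qquad v_{\lambda\mu}=t_i^2\sum_{z\in U_\mu}h_\lambda(z)^2 ,
$$
with the conventions $w_\lambda=1$ if $g=0$, and $v_{\lambda\mu}=0$ if $gg'=0$. Set
$$
p_{\lambda\mu}=w_\mu+v_{\lambda\mu}+\mathbf 1\{\lambda,\mu\text{ are siblings}\}.
$$
At a fixed level the cells $U_\mu$ are disjoint or equal, and each occurs at most $C$ times. The summation claim thus follows from Lem. 7(1) and the bound on $\|h_\lambda\|$. For $g\ge1$, Cauchy–Schwarz also gives
$$
t_j^2\langle|h_\lambda|,\sigma_j\rangle\le C2^{-g}\sqrt{w_\lambda}.\tag{9}
$$

Suppose first that $g,g'\ge1$. The identity $LH_tL=L-t^2\mathrm{Id}+t^4H_t$ yields
$$
|B_j(\lambda,\mu)|\le C2^{-\beta(g+g')}\Bigl\{|\langle h_\lambda,Lh_\mu\rangle|+t_j^2|\langle h_\lambda,h_\mu\rangle|+t_j^4\langle|h_\lambda|,G_j|h_\mu|\rangle\Bigr\}.
$$
We bound the three terms in turn.

- The first is at most $10$, and it vanishes unless the indices are siblings. Indeed, $Lh_\lambda$ is supported on $\{x\}\cup\Gamma_{i+1}$. The vector $h_\mu$ vanishes on that set if $i'<i$, or if $i'=i$ and the cells differ. The case $i<i'$ is symmetric. Siblings have $k\le1$.
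- The second vanishes unless the cells intersect, which forces $k\le1$. By Cauchy–Schwarz it is at most $2^{-g-g'}\sqrt{v_{\lambda\mu}v_{\mu\lambda}}$.
- By (2) and (9), the third is at most $Ce^{-k/10}2^{-g-g'}\sqrt{w_\lambda w_\mu}$.

These bounds give (8).

If $g=0<g'$, then $h_\mu(x)=0$, so $(H_tLh_\mu)(x)=-t^2(H_th_\mu)(x)$. Equations (2) and (9) give $|B_j(\lambda,\mu)|\le C2^{-(1+\beta)g'}e^{-k/10}\sqrt{w_\mu}$. If $g=g'=0$, then (2) gives $|B_j(\lambda,\mu)|\le Ce^{-k/10}$. Both bounds imply (8). ∎

For a fixed $\lambda$, different values of $j$ give different values of $g$. Summing over $g$, $g'$, and $k$ therefore gives
$$
\sum_{j:\,\lambda\in\Lambda_j}\ \sum_{\mu\in\Lambda_j}(1+g+g'+k)\,u\,p_{\lambda\mu}\le C .\tag{10}
$$
By (8), $|B_j(\lambda,\mu)f_\lambda f_\mu|\le Cu(p_{\lambda\mu}f_\lambda^2+p_{\mu\lambda}f_\mu^2)$ for every $f\in\mathbb R^\Lambda$. Together with (10), this shows that
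$$
\|B\|_{\rm op}\le C.\tag{11}
$$

## C The Streaming Sampler

We first construct an exact sampler for one column, with a countable state space. Step $x$ outputs the noise at site $x$. It processes, in decreasing order of level, all indices $\lambda$ for which $x$ is the leftmost site in the support of $\varphi_\lambda$. Every parent is thus processed before its children.

### C.1 Blocks and links

Let $R$ be a large integer constant. On $\Lambda_j\times\Lambda_j$, define
$$
\Theta_j(\lambda,\mu)=\mathbf 1\{g,g'\le R\}\,(1-k/R)_+ .
$$
With $\circ$ denoting the entrywise product,
$$
B=c_\star\mathrm{Id}+\sum_j\Theta_j\circ(B_j-c_\star\Pi_j)+\sum_j(1-\Theta_j)\circ B_j .\tag{12}
$$
We realize the two sums as Gaussian contributions to the indices. The term $c_\star\mathrm{Id}$ pays for the noise added by the registers.

**Blocks.** Two segment numbers at distance $k$ lie together in exactly $(R-k)_+$ windows of $R$ consecutive integers. For each $j$ and each such window, restrict $R^{-1}(B_j-c_\star\Pi_j)$ to the indices in $\Lambda_j$ that have $g\le R$ and whose segment numbers lie in the window. We call this restriction a *block*. The blocks are positive semidefinite by (7), and they add up to the first sum in (12). Each has bounded entries and at most $CR2^R$ indices. Each index belongs to at most $R(R+1)$ blocks.

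When the first index of a block is processed, draw a centered Gaussian vector with the block's covariance. Write each coordinate into a register with noise variance $c_\star/\{4R(R+1)\}$. Each index reads its register when it is processed. The block registers add independent noise of variance at most $c_\star/4$ to each index.

**Links.** Fix $j$ and an unordered pair $\lambda\ne\mu$ with a nonzero entry in $(1-\Theta_j)\circ B_j$. Put
$$
c_{\lambda\mu}=C(1-\Theta_j(\lambda,\mu))\,u\,p_{\lambda\mu},\qquad\rho=ur\le1,
$$
where $C$ is the constant in (8). The entry then equals $\rho'\sqrt{c_{\lambda\mu}c_{\mu\lambda}}$ for some $|\rho'|\le\rho$.

Suppose that $\lambda$ is processed first. At that moment draw $N\sim N(0,1)$, contribute $\sqrt{c_{\lambda\mu}}\,N$ to $\lambda$, and write $\rho'N$ into a register with unit noise and parameter $b=\rho^{1-\beta/16}$. When $\mu$ is processed, it receives $\sqrt{c_{\mu\lambda}}$ times the decoded value. We call this device a *link*.

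The link has the required off-diagonal covariance. Its two variances are at most $2c_{\lambda\mu}$ and $2c_{\mu\lambda}$. Since $1-\Theta_j\le(g+g'+k)/R$, (10) shows that all links together add variance at most $C/R$ to each index. Fix $R$ so that this is at most $c_\star/4$.

### C.2 Rounding and exactness

When $\lambda$ is processed, form a real number $y_\lambda$ by adding:

- its block and link contributions;
- the decoded value of one *rounding register* from each parent;
- a fresh centered Gaussian variable, whose variance is specified below.

If $\lambda$ has positive level, store the integer $\lfloor y_\lambda\rfloor$ until the support of $\varphi_\lambda$ ends. For each child $\mu$, write $a_{\lambda\mu}\{y_\lambda\}$ into a rounding register with noise variance $c_\star/8$, where $\{\cdot\}$ is the fractional part. Then discard $y_\lambda$. At the end of step $x$, output
$$
Z^\star_x=y_{0,x}\,\varphi_{0,x}(x)+\sum_{\lambda\text{ of positive level}}\lfloor y_\lambda\rfloor\,\varphi_\lambda(x).
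$$

Put $\xi_\lambda=y_\lambda-\sum_\pi a_{\pi\lambda}\{y_\pi\}$. This is the sum of the block contributions, the link contributions, the noise of the rounding registers, and the fresh variable. Hence $\xi$ is a centered Gaussian vector, and its off-diagonal covariance is that of $B$.

Beyond the first sum in (12), the registers and links add variance at most $3c_\star/4$ to each index. The diagonal of the second sum in (12) is nonnegative. We may therefore choose the fresh variances so that $\xi\sim N(0,B)$. By (5),
$$
\Phi\xi=\sum_\lambda y_\lambda\varphi_\lambda-\sum_{\pi\text{ of positive level}}\{y_\pi\}\varphi_\pi=Z^\star .
$$
By (7), $Z^\star$ has law exactly $N(0,L^{-\alpha})$.

### C.3 Size of the state

Fix a step $x$. The state after this step consists of at most $2J$ integers and the messages in the *live* registers, which are those already written but not yet read. The set of live registers is deterministic.

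A live rounding register belongs to a parent whose support contains $x$, so there are at most $CJ$ of them. The support of a hat indexed in $\Lambda_j$ lies within its own $j$-segment and the two adjacent ones. A block with a live register therefore has its window within distance one of $k_j(x)$. Thus there are at most $CJ$ live block registers.

The same observation and Lem. 7(4) show that, for given $(j,g,g',k)$, at most $C(k+1)2^{g+g'}$ links between nonsiblings are live. A link between siblings can be live only if their cell contains $x$, which leaves at most $C$ such links for each $(j,g)$. Consequently
$$
\sum_{\text{live links}}\rho^{1-\beta/4}\le CJ\sum_{g,g',k\ge0}(k+1)\,2^{\beta(g+g')/4}\,u^{1-\beta/4}\le CJ .\tag{13}
$$
The series converges because $\frac\beta2(1-\frac\beta4)>\frac\beta4$.

Set $\rho=1$ for block and rounding registers. Define the *weight* of a state by
$$
W=\sum_{\text{stored integers }z}|z|\ +\sum_{\text{live registers with }s\ne\varnothing}\{\operatorname{len}(s)+\log(1/\rho)\}.
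$$

**Lemma 9 (State weight).** *There is a constant $\theta>0$ such that, after every step,*
$$
\sum_{\text{states}}e^{-W}\le e^{CJ},\qquad\mathbb Ee^{\theta W}\le e^{CJ}.
$$

*Proof.* The sum over states factorizes and is at most $3^{2J}\prod_{\rm live}(1+\rho)$. This is at most $e^{CJ}$ by (13).

For the second bound, split $W$ into the parts due to links, blocks, rounding registers, and integers. By Hölder's inequality it suffices to prove the bound for each part, with some constant $\theta>0$.

*Links.* By Lem. 6(2), a link's message is nonempty with probability at most $b+\Pr(|N|>\rho^{-\beta/16})\le Cb$. Let $W_e$ be its weight. Hölder's inequality and Lem. 6(3) give
$$
\mathbb Ee^{\theta W_e}\le1+C\rho^{-\theta}b^{1-\theta/\theta_0}\le1+C\rho^{1-\beta/4}
$$
for small $\theta$. Different links are independent, so (13) gives the bound.

*Blocks.* Different blocks are independent. Each has boundedly many registers, whose inputs are Gaussian with bounded variance. Conditioning on these inputs and applying Lem. 6(3) bounds the exponential moment of each block by a constant.

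*Rounding registers.* Their inputs are bounded. Apply Lem. 6(3) conditionally, in the order in which they are written.

*Integers.* We have $|\lfloor y_\lambda\rfloor|\le|\xi_\lambda|+C$. For a fixed set of at most $2J$ indices, summing over sign patterns and using (11) gives $\mathbb E\exp\sum|\xi_\lambda|\le2^{2J}e^{J\|B\|_{\rm op}}\le e^{CJ}$. ∎

### C.4 Proof of Thm. 1

Run $m$ independent copies of the sampler and add their weights. Lem. 9 then holds with $mJ$ in place of $J$. Put $W^\ast=\theta^{-1}\{CmJ+\log(n/\tau)\}$. By Markov's inequality and a union bound, the weight exceeds $W^\ast$ after some step with probability at most $\tau$. If this happens, enter an absorbing state and output zero from then on.

By the first bound in Lem. 9, at most $e^{W^\ast+CmJ}$ states have weight at most $W^\ast$ after any given step. The modified generator therefore uses $O(mJ+\log(n/\tau))$ bits. Its output agrees with $Z^\star$ until absorption and is zero afterwards. ∎

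## D Optimal Covariances

### D.1 Proof of Prop. 2

For positive probability vectors $p,q\in\mathbb R^n$, put $P=\operatorname{diag}(p)$, $Q=\operatorname{diag}(q)$, and $M=P^{1/2}AQ^{1/2}$. Let $F(p,q)$ be the trace norm of $M$. For any positive definite $\Sigma'$, factor $M=(P^{1/2}\Sigma'^{1/2})(\Sigma'^{-1/2}AQ^{1/2})$. The trace norm of a product is at most the product of the Frobenius norms, so
$$
F(p,q)^2\le\Bigl(\sum_ip_i\Sigma'_{ii}\Bigr)\Bigl(\sum_jq_j(A^\top\Sigma'^{-1}A)_{jj}\Bigr).
$$
Thus $F\le\operatorname{Opt}_\infty$ always, and $F\le\operatorname{Opt}_2$ when $p$ is uniform.

Put $L=(MM^\top)^{-1}$, $D=P^{-1/2}$, and $\Sigma=DL^{-1/2}D$. The matrix $L$ is tridiagonal because $M^{-1}$ is bidiagonal. Differentiating $F=\operatorname{tr}(M^\top M)^{1/2}=\operatorname{tr}(MM^\top)^{1/2}$ gives
$$
2\,\partial_{p_i}F=\Sigma_{ii},\qquad2\,\partial_{q_j}F=(A^\top\Sigma^{-1}A)_{jj}.
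$$
Since $F$ is homogeneous of degree $1/2$ in each argument,
$$
\sum_ip_i\Sigma_{ii}=\sum_jq_j(A^\top\Sigma^{-1}A)_{jj}=F .
$$

Maximize $F$ over probability vectors whose entries are all at least $\omega=\nu/(2n)$. At a maximizer, every $i$ with $p_i>\omega$ has the largest value of $\partial_{p_i}F$. These indices carry mass at least $1-\nu/2$. Hence $\max_i\Sigma_{ii}\le F/(1-\nu/2)$, and in the same way $\operatorname{sens}(\Sigma)^2\le F/(1-\nu/2)$. It follows that $\operatorname{Err}_\infty(\Sigma)\le(1+\nu)\operatorname{Opt}_\infty$.

For $\operatorname{Err}_2$, fix $p$ to be uniform and maximize only over $q$. Then $\operatorname{tr}\Sigma/n=F$, and the bound on the sensitivity is unchanged. In both cases $\operatorname{cond}(L)=\operatorname{cond}(M)^2\le\operatorname{cond}(A)^2/\omega^2$. ∎

### D.2 Proof of Corollary 3

Apply Thm. 1 with $\alpha=1/2$ to the matrix $L$ of Prop. 2, and multiply output $t$ by $\zeta\operatorname{sens}(\Sigma)D_{tt}$. Replacing the exact noise by the generated noise changes each probability in the privacy inequality by at most $\tau$. This increases $\delta$ by at most $(1+e^\varepsilon)\tau$. The error claim follows from $Z_t\in\{Z^\star_t,0\}$. ∎

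## E Information Lower Bound

We write $h$ for differential entropy. The total correlation is
$$
\operatorname{TC}(O_1,\dots,O_K\mid\mathcal C)=\sum_kh(O_k\mid\mathcal C)-h(O_1,\dots,O_K\mid\mathcal C).
$$

### E.1 Differences reveal the level

**Lemma 10 (Averaging under weak dependence).** *Let $O_1,\dots,O_K$ be random vectors in $\mathbb R^m$ with finite second moments and finite joint entropy given $\mathcal C$. Put $\Delta=(O_k-O_1)_{k\le K}$. Then*
$$
h(O_1\mid\Delta,\mathcal C)\le\frac1K\sum_kh(O_k\mid\mathcal C)-m\Bigl(\frac12\log K-2\Bigr)+\frac12\operatorname{TC}(O_1,\dots,O_K\mid\mathcal C).
$$

*Proof.* First let $m=1$, with no conditioning. Let $F_k$ be the distribution function of $O_k$. The variables $U_k=F_k(O_k)$ are uniform on $[0,1]$, and we write $\bar U$ for their mean. Let $s$ be the least real number with $\sum_kF_k(O_k+s)=K/2$, and put $\widehat U_k=F_k(O_k+s)$. Each $\widehat U_k$ is a function of $\Delta$. The differences $U_k-\widehat U_k$ all have the same sign, so
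$$
\frac1K\sum_k|U_k-\widehat U_k|=|\bar U-\tfrac12| .
$$

Under the product of the marginal laws, Hoeffding's inequality gives $\mathbb Ee^{K(\bar U-1/2)^2}\le3$. The relative entropy of the true law with respect to that product is $\operatorname{TC}$. The variational inequality for relative entropy therefore gives $K\,\mathbb E(\bar U-\frac12)^2\le\operatorname{TC}+\log3$ under the true law.

Every real variable $X$ satisfies $h(X)\le\log(2e\,\mathbb E|X|)$. Since $h(U_k)=0$,
$$
I(O_k;\Delta)\ge I(U_k;\widehat U_k)\ge-\log\bigl(2e\,\mathbb E|U_k-\widehat U_k|\bigr).
$$
Also $h(O_1\mid\Delta)=h(O_k\mid\Delta)=h(O_k)-I(O_k;\Delta)$ for every $k$. Averaging over $k$ and applying Jensen's inequality gives
$$
h(O_1\mid\Delta)\le\frac1K\sum_kh(O_k)+\log(2e)+\frac12\log\frac{\operatorname{TC}+\log3}{K}.
$$
The scalar claim follows from $\log z\le z-1$. Its conditional version follows by averaging over the conditioning variable.

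For general $m$, let $\mathcal C_i$ consist of $\mathcal C$ and the first $i-1$ coordinates of all the $O_k$. Let $\Delta_i$ be the differences in coordinate $i$. The chain rule gives
$$
h(O_1\mid\Delta,\mathcal C)\le\sum_ih(O_{1,i}\mid\Delta_i,\mathcal C_i).
$$
Apply the scalar claim to each term. We have $\sum_ih(O_{k,i}\mid\mathcal C_i)\le h(O_k\mid\mathcal C)$ for each $k$, and the joint entropies given $\mathcal C_i$ add up to $h(O_1,\dots,O_K\mid\mathcal C)$. The scalar total correlations therefore add up to at most the vector total correlation. ∎

### E.2 Privacy bounds the level entropy

Assume the hypotheses of Thm. 4, and put $\mathcal I=\max_tI(Z_{\le t};Z_{>t})$. We may assume that $\mathcal I$ is finite. Let $Y$ be obtained from $Z$ by adding independent standard Gaussian noise to every entry. The mechanism $Ax+Y$ is still private, all entropies below are finite, and $I(Y_{\le t};Y_{>t})\le\mathcal I$ by data processing.

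For an interval of times $V=(u,u+\ell]$, define its *level* $O_V=Y_{u+1}$ and its *shape* $D_V=(Y_t-O_V)_{u+1<t\le u+\ell}$. The map $Y_V\mapsto(O_V,D_V)$ preserves volume. Put
$$
\eta_u(\ell)=h(O_V\mid D_V,Y_{\le u-\ell}),\qquad\Psi_u(\ell)=I(Y_{\le u-\ell};Y_{>u}).
$$
The function $\Psi_u$ is nonincreasing and takes values in $[0,\mathcal I]$.

**Lemma 11 (Range of the level entropy).**
$$
-m\Bigl(1+\varepsilon+\frac\gamma2\log\ell\Bigr)\le\eta_u(\ell)\le m\Bigl\{\Bigl(\frac12-\gamma\Bigr)\log n+2\Bigr\}.
$$

*Proof.* The upper bound is the Gaussian maximum-entropy bound, since each entry of $Y$ has variance at most $2n^{1-2\gamma}$.

For the lower bound, fix a coordinate $i$. Let $\mathcal W$ consist of $D_V$, $Y_{\le u-\ell}$, and the other coordinates of $O_V$. Let $p(\cdot\mid\mathcal W)$ be the conditional density of $O_{V,i}$. Given $Z$ and $\mathcal W$, this variable is Gaussian with variance $1/\ell$. Hence $p\le\sqrt\ell$.

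For $z\ge0$, consider the set of outputs $T=\{p(O_{V,i}\mid\mathcal W)>e^z\}$. Let $s\in[0,1]$, and take the stream whose only nonzero entry is $s$, at time $u+1$ and coordinate $i$. It is a neighbor of the zero stream. It shifts $O_{V,i}$ by $s$ and leaves $\mathcal W$ unchanged.

For each value of $\mathcal W$, the section of $T$ has Lebesgue measure at most $e^{-z}$. Averaging the privacy inequality over $s\in[0,1]$ therefore gives $\Pr(Y\in T)\le e^{\varepsilon-z}+\gamma$. It follows that
$$
-h(O_{V,i}\mid\mathcal W)\le\int_0^{\frac12\log\ell}\min\{1,e^{\varepsilon-z}+\gamma\}\,dz\le1+\varepsilon+\frac\gamma2\log\ell .
$$
By the chain rule, $\eta_u(\ell)$ is at least the sum of these conditional entropies over $i$. ∎

### E.3 Comparison of consecutive scales

**Lemma 12 (Entropy decrement).** *Let $K\ge2$, $Q=2K$, and $u_k=u+2(k-1)\ell$ for $1\le k\le K$. If $Q^2\ell\le u\le n-Q\ell$, then*
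$$
\eta_u(Q\ell)\le\frac1K\sum_k\eta_{u_k}(\ell)-m\Bigl(\frac12\log K-2\Bigr)+\sum_k\{\Psi_{u_k}(\ell)-\Psi_{u_k}(Q^2\ell)\}.
$$

*Proof.* Put $V_k=(u_k,u_k+\ell]$, $\mathcal P=Y_{\le u-Q\ell}$, and $\mathcal C=(\mathcal P,D_{V_1},\dots,D_{V_K})$. Define
$$
\vartheta_k=I\bigl(Y_{>u_k};\,Y_{(u-Q\ell,\,u_k-\ell]}\mid\mathcal P\bigr).
$$
Since $u_k-u+Q\ell\le Q^2\ell$, the chain rule gives
$$
\vartheta_k=\Psi_{u_k}(\ell)-\Psi_{u_k}(u_k-u+Q\ell)\le\Psi_{u_k}(\ell)-\Psi_{u_k}(Q^2\ell).
$$

Extending the conditioning from $\mathcal P$ to $Y_{\le u_k-\ell}$ lowers the entropy of $O_{V_k}$, given $D_{V_k}$, by at most $\vartheta_k$. Thus
$$
h(O_{V_k}\mid\mathcal C)\le h(O_{V_k}\mid D_{V_k},\mathcal P)\le\eta_{u_k}(\ell)+\vartheta_k .
$$
The first of these inequalities also gives
$$
\operatorname{TC}((O_{V_k})_k\mid\mathcal C)\le\operatorname{TC}((Y_{V_k})_k\mid\mathcal P)-\operatorname{TC}((D_{V_k})_k\mid\mathcal P)\le\sum_kI(Y_{V_k};Y_{V_1},\dots,Y_{V_{k-1}}\mid\mathcal P).
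$$
The intervals $V_1,\dots,V_{k-1}$ all end by time $u_k-\ell$, so the last sum is at most $\sum_k\vartheta_k$.

The interval $(u,u+Q\ell]$ has level $O_{V_1}$. Its shape determines every $D_{V_k}$ and the differences $\Delta=(O_{V_k}-O_{V_1})_k$. Hence $\eta_u(Q\ell)\le h(O_{V_1}\mid\Delta,\mathcal C)$. Apply Lem. 10 and use $1/K+1/2\le1$. ∎

### E.4 Proof of Thm. 4

Choose $K=K(\gamma)\ge2$ so that $\frac12\log K-2\ge(\frac12-\frac\gamma8)\log Q$, where $Q=2K$. Let $\ell_\ast=Q^{r_\ast}$ be the largest power of $Q$ that is at most $n^{1-\gamma/4}$. A bar denotes the average over the integers $u\in[n/3,2n/3]$.

For large $n$, Lem. 12 applies to all these $u$ and to $\ell=Q^r$ with $0\le r<r_\ast$. Average it over $u$. Replacing $u_k$ by $u$ changes the average of a function by at most $O(Q\ell/n)$ times its range. The range of $\eta$ is $O(m\log n)$ by Lem. 11, and the range of $\Psi$ is at most $\mathcal I$. Summed over $r$, these errors are $O(n^{-\gamma/4}(m\log n+K\mathcal I))$. This is at most $m+K\mathcal I$ for large $n$.

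Now sum over $r$. The entropy terms telescope. The information terms also telescope, since
$$
\sum_{r<r_\ast}\{\bar\Psi(Q^r)-\bar\Psi(Q^{r+2})\}\le2\mathcal I .
$$
We obtain
$$
\bar\eta(\ell_\ast)\le\bar\eta(1)-m\Bigl(\frac12-\frac\gamma8\Bigr)\log\ell_\ast+3K\mathcal I+m .
$$
Apply the lower bound of Lem. 11 on the left and its upper bound on the right. Since $\log\ell_\ast\ge(1-\gamma/4)\log n-\log Q$,
$$
\frac{3K\mathcal I}{m}\ge\Bigl(\frac12-\frac{5\gamma}8\Bigr)\log\ell_\ast-\Bigl(\frac12-\gamma\Bigr)\log n-\varepsilon-4\ge\frac\gamma4\log n-O_{\gamma,\varepsilon}(1).
$$
The theorem follows with $c_\gamma=\gamma/(24K)$. ∎

### E.5 Proof of Corollary 5

For an $s$-bit generator, $Z_{\le t}$ and $Z_{>t}$ are conditionally independent given $S_t$. Their mutual information is therefore at most $s\log2$, and Thm. 4 gives the lower bound.

For the upper bound, take $\nu=\tau=n^{-2}$ in Corollary 3, and calibrate the noise to $\delta'=\delta-(1+e^\varepsilon)\tau$. At fixed $\varepsilon$, the Gaussian mechanism with unit sensitivity and standard deviation $\zeta$ has optimal additive privacy parameter
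$$
F_N\Bigl(\frac1{2\zeta}-\varepsilon\zeta\Bigr)-e^\varepsilon F_N\Bigl(-\frac1{2\zeta}-\varepsilon\zeta\Bigr),
$$
where $F_N$ is the standard normal distribution function (Balle and Wang, 2018). This expression is smooth in $\zeta$ and has strictly negative derivative. Hence $\zeta(\varepsilon,\delta')=(1+O(n^{-2}))\,\zeta(\varepsilon,\delta)$. For large $n$, the mechanism is thus $(\varepsilon,\delta)$-private, has error at most $(1+1/n)\,\zeta(\varepsilon,\delta)\operatorname{Opt}_\infty$, and uses $O(m\log n)$ bits. ∎
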